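# How Classifiers Extract Features from Well-Separated Classes: A Decomposition at Every Separation in Two-Layer Models

Claude

*Autonomous unpublished manuscript*

## Abstract

After one gradient step, the features of a two-layer classifier are commonly written as the initial features plus a low-rank spike, up to $o(\sqrt n)$ in operator norm. Earlier results of this form need every pre-activation to move by $o(1)$, which excludes well-separated classes. We prove a decomposition with $o(\sqrt n)$ remainder for sub-Gaussian classes whose means have any norm up to order $\sqrt d$. It holds for untruncated activations, including ReLU, and simultaneously for all positions of the unseen classes. We also determine where the earlier description ends. For Shifted ReLU and a unit step, the known spike formula has a sharp threshold at separation $n^{1/6}$. A corrected spike works below $n^{1/4}$. From $n^{1/4}$ on, no correction of rank $n/\mathrm{polylog}\,n$ to the initial features works. As an application, we prove that Cohesion and Separability are monotone in the train-unseen similarity.

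## 1. Introduction

A feature extractor trained on one set of classes is often used to cluster different ones. The paper *How Classifiers Extract General Features for Downstream Tasks* (Anonymous; see also Yoo et al., 2025), which we call the source paper, studies this in a two-layer network after one gradient step. Its main result, Theorem 3.3, splits the trained features into initial features, a polynomial spike and an $o(\sqrt n)$ remainder.

That proof uses the bound $\|X\|=O(\sqrt n)$ on the data matrix, which forces the class means to stay bounded. The synthetic training classes of the same paper have means of order $\sqrt d$. This gap leads to our question:

> Do the trained features admit a decomposition **at every class separation**, and **at which separations does its form change**?

We work in the proportional regime with sub-Gaussian classes (section 2). Instead of truncating the activation, we track the mean and variance of each pre-activation. Our estimates are uniform over all low-rank shifts of the pre-activations, so they remain valid when training moves these by a large amount (section 3). We then apply the decomposition to unseen classes (section 4).

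Write $\rho$ for the size of the class means and $\eta$ for the step size. Our contributions are the following.

- We prove a decomposition with $o(\sqrt n)$ remainder for all $\rho=O(\sqrt d)$. It allows $\eta\le n^{1/2-\epsilon}$ for smooth activations and $\eta\le n^{1/10-\epsilon}$ for ReLU. The unseen means may be chosen after training.
- For Shifted ReLU and $\eta=1$, we find two sharp thresholds:
  - The source paper's spike is correct below $\rho=n^{1/6}$ when the classes share a normalized covariance, and incorrect from there on.
  - Initial features plus a low-rank matrix suffice below $\rho=n^{1/4}$, and not from there on.
- We obtain limits for Cohesion and Separability, and prove the monotonicity that the source paper observed numerically.

### 1.1. Related Works

**Feature Learning in Two-Layer Networks** Ba et al. (2022) showed that the first gradient is nearly rank one for isotropic Gaussian data. Moniri et al. (2024) described polynomial spikes whose number grows with $\eta$. Cui et al. (2024) and Dandi et al. (2024) treated $\eta\asymp\sqrt n$ for the same data, obtaining limiting errors and spectra. The idea of averaging the activation around a low-rank shift comes from these two works.

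**Structured Inputs** Demir & Doğan (2025) proved equivalences of training and test errors for Gaussian mixtures. Sonthalia et al. (2025) split the gradient into a data-spike part and a noise part, and we use such a split.

The closest operator-norm result is by Young et al. (2026). It treats Gaussian data with one covariance spike of size $\rho^2$, for a fixed-degree truncation of the activation, when $\eta\rho^2\le n^{1/2-\epsilon}$. They identify the critical scale $\eta\rho^2\asymp\sqrt n$, and show that mixed terms and a change of variance must enter the spike. They leave untruncated activations open when the noise spectrum does not decay. Our theorem treats untruncated activations and non-Gaussian data, and continues at and beyond their critical scale. Unlike theirs, it does not cover weight decay or noise of vanishing normalized trace.

**Concentration Tools** We use the spherical Brascamp–Lieb inequality (Carlen et al., 2004; Barthe et al., 2006; 2011) and the second-order Poincaré inequality (Chatterjee, 2009; Nourdin et al., 2009). Mahabadi et al. (2026) apply the former to random Fourier features. Zou & Vershynin (2026) prove a Gaussian relative of our Lemma C.1.

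## 2. Problem Statement

**Notations** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. Entrywise products and powers are $\odot$ and $A^{\circ k}$. Constants $C,c>0$ do not depend on $n$. We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le y(\log n)^C$ with probability $1-o(1)$, simultaneously for all indices involved. Throughout, $\xi\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,I_d/d)$ are independent of everything else.

**Training Data** The training matrix $X\in\mathbb R^{n\times d}$ contains a fixed number of classes of equal size. For each pair $p$ of classes, $y_p\in\{0,\pm1\}^n$ equals $1$ on the first class, $-1$ on the second and $0$ elsewhere. The unseen data form $\tilde X\in\mathbb R^{n\times d}$.

**Network Structure** The columns $w_j$ of $W_0\in\mathbb R^{d\times N}$ are uniform on $\mathbb S^{d-1}$, and the heads are $a_p\sim\mathcal N(0,I_N/N)$, all independent. The initial and trained features are $F_0=\sigma(\tilde XW_0)$ and $F=\sigma(\tilde XW)$.

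**Proportional Regime** We let $n\to\infty$, with $d/n$ and $N/n$ converging to positive constants.

**Optimization Problem** The loss is $\frac1{2n}\sum_p\|r_p\|^2$, with residuals $r_p=y_p-\alpha\,|y_p|\odot\sigma(XW)a_p$ and output scale $\alpha\in(0,1]$. The source paper uses $\alpha=1$ in its main text and $\alpha=N^{-1/2}$ in its appendix. Let $G$ be the negative gradient at $W_0$, divided by $\alpha$. Then

$$W=W_0+\eta G,\qquad G=\tfrac1nX^\top[D\odot\sigma'(XW_0)],\qquad D=\sum_pr_pa_p^\top. \tag{1}$$

**Assumption 2.1** (Activation Function and Step Size). The activation $\sigma$ is Lipschitz and has a bounded second derivative outside a finite set $\mathcal K$. We call it *smooth* if it is $C^3$ with $\sigma',\sigma'',\sigma'''$ bounded. For a fixed small $\epsilon>0$:

- if $\sigma$ is smooth, $0<\eta\le n^{1/2-\epsilon}$, and we put $e_n=1+\eta$;
- otherwise, $0<\eta\le n^{1/10-\epsilon}$, and we put $e_n=1+\eta n^{2/5}$.

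In both cases $e_n\le2n^{1/2-\epsilon}$.

**Assumption 2.2** (Data). We have $X=M+Z$ and $\tilde X=\tilde M+\tilde Z$, with rows $x_l=\mu_l+z_l$ and $\tilde x_i=\nu_i+\tilde z_i$.

- The noise rows are centered, independent of each other and independent of the network. Each satisfies $\|z^\top v\|_{\psi_2}\le C\|v\|$ for all $v$, and $\|z\|^2\ge cd$ with probability $1-o(1/n)$.
- The matrices $M,\tilde M$ have rank at most a constant $r_0$. Their rows satisfy $\|\mu_l\|\le\rho$ with $1\le\rho\le C\sqrt d$, and $\|\nu_i\|\le C\sqrt d$.
- The matrix $M$ is deterministic, while $\tilde M$ may depend on everything else.

In the main example, $M$ and $\tilde M$ list the class means. Covariance spikes are covered by conditioning on their latent factors. Coordinates may be dependent, and covariances may differ between classes.

## 3. Feature Decomposition

We first approximate the gradient, then decompose the features, and finally show that the changes of form are necessary. Define

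$$\Phi(b,v)=\mathbb E\,\sigma(b+\sqrt v\,\xi),\qquad\Phi_k=\partial_b^k\Phi,\qquad\varphi(b)=\Phi(b,1)=\sum_{k\ge0}c_kb^k.$$

The $c_k=\mathbb E[\sigma(\xi)H_k(\xi)]/k!$ are the Hermite coefficients of $\sigma$. Put

$$s_l=\|z_l\|^2/d,\qquad\tilde s_i=\|\tilde z_i\|^2/d,\qquad B=MW_0,\qquad U=\tilde ZW_0.$$

Functions act entrywise, so that $\Phi(A,\tilde s)$ has entries $\Phi(A_{ij},\tilde s_i)$.

**Gradient Decomposition** We keep the part of the gradient along the means exact, and average the rest:

$$\mathbb A=\tfrac1nM^\top[D\odot\sigma'(XW_0)]+\tfrac1nZ^\top[D\odot\Phi_1(B,s)].$$

With $E=\sigma'(XW_0)-\Phi_1(B,s)$, we have $G-\mathbb A=\frac1nZ^\top(D\odot E)$.

**Theorem 3.1** (Approximation of Gradient). *Under the assumptions of section 2,*

$$\|E\|\prec\sqrt n,\qquad\|D\odot E\|\prec1,\qquad\|G-\mathbb A\|\prec n^{-1/2}.$$

These bounds do not depend on $\rho$. The proof is in Appendix C.

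**Feature Decomposition** Training changes both the mean and the variance of a pre-activation.

**Definition 3.2** (Trained Mean, Trained Variance and Spike). Let $q_{ijl}=\frac\eta n(\tilde z_i^\top z_l)D_{lj}$, and

$$P=\tilde MW+\eta\tilde Z\mathbb A,\qquad V_{ij}=\mathrm{Var}_g\Big(\tilde z_i^\top g+\sum_lq_{ijl}\,\sigma'(z_l^\top g+B_{lj})\Big). \tag{2}$$

An *anchor* $A$ is either $P$, or any $n\times N$ matrix of rank at most $r_0$ with $\|A\|_\infty\le n^3$. We set

$$\mathrm{spike}_A=\Phi(P,V)-\Phi(A,\tilde s),\qquad\mathrm{bulk}_A=\sigma(U+A)-\Phi(A,\tilde s).$$

The size of the train-unseen similarity is measured by $\tau=\max_{i,l}(|\nu_i^\top\mu_l|+\|\nu_i\|)$.

**Theorem 3.3** (Decomposition at Every Separation). *Under the assumptions of section 2, the following hold with probability $1-o(1)$, simultaneously for all admissible $\tilde M$ and all anchors $A$.*

*(i) We have*

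$$F=\sigma(U+A)+\mathrm{spike}_A+\Delta_A,\qquad\|\Delta_A\|\prec e_n+\sqrt n\,\|P-A\|_\infty. \tag{3}$$

*In particular:*

| Anchor $A$ | First term $\sigma(U+A)$ | Remainder, up to logarithms |
|---|---|---|
| $\tilde MW_0$ | $F_0$ | $e_n+\eta(\rho+\tau)$ |
| $\tilde MW$ | $\sigma(\tilde XW_0+\eta\tilde MG)$ | $e_n+\eta\rho$ |
| $P$ | $\sigma(U+P)$ | $e_n$ |

*(ii) We have $\|\mathrm{bulk}_A\|\le C\sqrt{n\log n}$. At every separation,*

$$F=\mathrm{bulk}_P+\Phi(P,V)+\Delta_P,\qquad\|\Delta_P\|=o(\sqrt n). \tag{4}$$

*(iii) Let $\eta\rho\le C\sqrt n$. Suppose that $\tilde M$ has boundedly many distinct rows, or that $\|\tilde MW_0\|_\infty+\eta\tau/\sqrt n\prec1$. Then $\Phi(P,V)$ and the three spikes of the table are each within $1/n$, in operator norm, of a matrix of rank at most $(\log n)^C$.*

The proof is in Appendix D. For $\eta=1$ and $\tilde M=M$, the first row of the table is useful below $\rho=n^{1/4}$. The second row gives each class one learned bias vector, and is useful below $\rho=n^{1/2}$. The third includes $\rho\asymp\sqrt d$.

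The proof uses the residuals only through $\|r_p\|_\infty\prec1$ and their independence of $\tilde Z$. It therefore applies to other labels and losses with these properties.

**Thresholds** The source paper's spike is

$$\mathrm{spike}_L=\sum_{k=1}^Lc_kS^{\circ k},\qquad S=c_1\tilde X\sum_p\beta_pa_p^\top,\qquad\beta_p=\tfrac1nX^\top y_p,\qquad L=\lceil\log n\rceil.$$

We compare it with $F-F_0$. The source paper writes a Hermite truncation in place of $F_0$, and its proof treats the two as interchangeable. Its formula presupposes unit noise level and a negligible initial output, which we now assume.

*Condition* 3.4. We take $\eta=1$, $\alpha\le N^{-1/2}$ and $\rho\asymp n^\gamma$ with $0\le\gamma\le1/2$. Rows of a training class are identically distributed, and $|s_l-1|+|\tilde s_i-1|\prec n^{-1/2}$. The activation is not affine, $c_0=0$, $c_1>0$, and $\sigma'$ has limits at $\pm\infty$. The model is *symmetric* if there are two training classes, with means $\pm\mu$ and $\|\mu\|=\rho$.

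**Theorem 3.5** (Sharp Thresholds). *Assume Condition 3.4, and let $\tilde X$ be an independent copy of $X$. Let $k\ge2$ be the least such index with $c_k\ne0$, and put $\gamma_k=\frac{k-1}{4k-2}$. The following hold with probability $1-o(1)$.*

*(a) If the classes share a covariance and $\gamma<\gamma_k$, then $\|F-F_0-\mathrm{spike}_L\|=o(\sqrt n)$.*

*(b) In a symmetric model with a shared covariance and $\gamma_k\le\gamma<1/4$,*

$$\|F-F_0-\mathrm{spike}_L\|\asymp\rho^{2k-1}n^{1-k/2}\ge c\sqrt n.$$

*(c) In a symmetric model with $\gamma\ge1/4$, every matrix $S'$ of rank at most $n/(\log n)^C$ satisfies*

$$\|F-F_0-S'\|\ge c\sqrt n.$$

*(d) If $c_2\ne0$, there is a symmetric Gaussian model with $\rho=1$ and unequal covariances in which $\|F-F_0-\mathrm{spike}_L\|=(c_2^2+o(1))\sqrt n$.*

The proof is in Appendix E. Shifted ReLU has $\gamma_2=1/6$, and an odd activation with $c_3\ne0$ has $\gamma_3=1/5$. Part (d) shows that the variance term is needed even for bounded means.

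## 4. Feature Analysis

In this section the training model is symmetric and satisfies Condition 3.4 with $0<\gamma<1/2$. Both propositions are proved in Appendix F.

### 4.1. Clustering Risk Analysis in Binary Classification

**Definition 4.1** (Cohesion and Separability). Take two unseen classes of size $n/2$, with average feature vectors $\bar F_1,\bar F_2$. The *Cohesion* of the first class is $\|\bar F_1\|^2/N$. The *Separability* is $-\bar F_1^\top\bar F_2/N$.

These are normalized sample versions of the source paper's quantities.

**Proposition 4.2** (Cohesion and Separability). *Let the unseen means $\nu^{(1)},\nu^{(2)}$ be deterministic, with norms at most $n^{1/2-\epsilon}$ and $\mu^\top\nu^{(m)}/\sqrt N\to t_m\in\mathbb R$. Then, in probability,*

$$\text{Cohesion}\to\mathbb E\,\varphi(c_1t_1\xi)^2,\qquad\text{Separability}\to-\mathbb E\,\varphi(c_1t_1\xi)\varphi(c_1t_2\xi).$$

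*If $\sigma$ is nondecreasing, the first limit is strictly increasing in $|t_1|$. The second is then strictly increasing in $|t_1|$ and $|t_2|$ when $t_1t_2<0$, and strictly decreasing in them when $t_1t_2>0$.*

Here the pre-activations move by order one, so this regime lies outside the earlier decompositions.

### 4.2. Spike Component Analysis

Separation creates higher-degree spikes, much as a large step size does in Moniri et al. (2024). This happens even for an unseen class whose mean is zero.

**Proposition 4.3** (Number and Size of Spikes). *Let the rows of $\tilde X$ be standard Gaussian. Let $k_1<\dots<k_m$ be the positive integers $k<1/(1-2\gamma)$ with $c_k\ne0$. With probability $1-o(1)$, the $i$-th singular value of $F$ has order $n^{1-k_i(1/2-\gamma)}$ for $i\le m$. All other singular values are $O_\prec(\sqrt n)$.*

A non-affine Lipschitz function has infinitely many nonzero $c_k$. Hence $m\to\infty$ as $\gamma\to1/2$, and no constant can replace the rank bound of Theorem 3.3(iii) uniformly in $\gamma$.

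## 5. Conclusion

One-step features admit a decomposition with $o(\sqrt n)$ remainder at every class separation up to order $\sqrt d$. For Shifted ReLU and a unit step, the spike starts to depend on the initial first-layer weights at separation $n^{1/6}$. At $n^{1/4}$, training starts to change the features in nearly linearly many directions. Below $n^{1/2}$, one learned bias vector per class accounts for this change.

## References

- Anonymous. How classifiers extract general features for downstream tasks: an asymptotic analysis in two-layer models. ICML submission.
- Ba, Erdogdu, Suzuki, Wang, Wu, Yang (2022). High-dimensional asymptotics of feature learning. arXiv:2205.01445.
- Barthe, Cordero-Erausquin, Maurey (2006). Entropy of spherical marginals and related inequalities. *J. Math. Pures Appl.* 86.
- Barthe, Cordero-Erausquin, Ledoux, Maurey (2011). Correlation and Brascamp–Lieb inequalities for Markov semigroups. *IMRN*; arXiv:0907.2858.
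- Carlen, Lieb, Loss (2004). A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.* 14.
- Chatterjee (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. arXiv:0705.1224.
- Cui, Pesce, Dandi, Krzakala, Lu, Zdeborová, Loureiro (2024). Asymptotics of feature learning in two-layer networks after one gradient-step. arXiv:2402.04980.
- Dandi, Pesce, Cui, Krzakala, Lu, Loureiro (2024). A random matrix theory perspective on the spectrum of learned features and asymptotic generalization capabilities. arXiv:2410.18938.
- Demir, Doğan (2025). Asymptotic analysis of two-layer neural networks after one gradient step under Gaussian mixtures data with structure. arXiv:2503.00856.
- Diaconis, Freedman (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré* 23.
- Mahabadi, Silwal, Wagner (2026). Random Fourier features in near-linear time. arXiv:2610.14751.
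- Moniri, Lee, Hassani, Dobriban (2024). A theory of non-linear feature learning with one gradient step in two-layer neural networks. arXiv:2310.07891.
- Nourdin, Peccati, Reinert (2009). Second order Poincaré inequalities and CLTs on Wiener space. *J. Funct. Anal.* 257; arXiv:0811.4485.
- Sonthalia, Murray, Montúfar (2025). Low rank gradients and where to find them. arXiv:2510.01303.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Yoo, Lee, Jang, Han, Kim, Lim, Zhang (2025). How classifier features transfer to downstream. NeurIPS; arXiv:2611.39441.
- Young, Montúfar, Sonthalia (2026). One-step feature learning in two-layer networks: polynomial features. arXiv:2612.15423.
- Zou, Vershynin (2026). On the subgaussianity of quantized linear maps. arXiv:2605.27563.

## A. Limitations and Future Work

We treat one step and a fixed number of classes, and we report no experiments. The noise is assumed to have norm of order $\sqrt d$. We have not optimized the logarithms, nor the factor $n^{2/5}$ for non-smooth activations. Whether ReLU allows all $\eta\le n^{1/2-\epsilon}$ is not settled here. When $\eta\rho\gg\sqrt n$, equations (3) and (4) still hold, but we give no rank bound.

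## B. Additional Notations and Facts

**Fact B.1** (Barthe et al., 2011, Section 3.1). Let unit vectors $u_i$ satisfy $\sum_iu_iu_i^\top\preceq\Lambda I$. Let $w$ be uniform on $\mathbb S^{d-1}$, or let $w=g$. For measurable $\phi_i\ge0$,

$$\mathbb E\prod_i\phi_i(u_i^\top w)\le\prod_i\big(\mathbb E\,\phi_i(u_i^\top w)^{2\Lambda}\big)^{1/(2\Lambda)}.$$

The Gaussian case holds with exponent $\Lambda$, and hence also as stated.

**Fact B.2** (Nourdin et al., 2009, Theorem 1.1). Let $x\sim\mathcal N(0,I_d)$, and let $Y\in C^2$ satisfy $\|\nabla Y\|\le L_1$ and $\|\nabla^2Y\|\le L_2$. Suppose $Y(x)$ is centered with variance $v\ge c$. Then every 1-Lipschitz $\psi$ satisfies $|\mathbb E\psi(Y(x))-\mathbb E\psi(\sqrt v\xi)|\le CL_1L_2$.

**Fact B.3** (Diaconis & Freedman, 1987). For a unit vector $u$ and $w$ uniform on $\mathbb S^{d-1}$, the laws of $u^\top w$ and $u^\top g$ are within $C/d$ in total variation.

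**Basic bounds** Standard sub-Gaussian estimates (Vershynin, 2018) give, with probability $1-o(1)$ and for $l\ne l'$,

$$\|Z\|+\|\tilde Z\|\le C\sqrt n,\qquad c\le s_l,\tilde s_i\le C,\qquad|\tilde z_i^\top z_l|+|z_l^\top z_{l'}|\prec\sqrt n. \tag{5}$$

They also give $\|W_0\|\le C$, $\|a_p\|_\infty\prec n^{-1/2}$ and $\|B\|_\infty\prec\rho/\sqrt n$. Given $X$ and $W_0$, each entry of $\sigma(XW_0)a_p$ is Gaussian with bounded variance. Therefore

$$\|r_p-y_p\|_\infty\prec\alpha,\qquad\|D\|_\infty\prec n^{-1/2}.$$

**Derivatives of $\Phi$** We have $\partial_v\Phi=\Phi_2/2$, and for $k\ge1$,

$$\Phi_k(b,v)=v^{-(k-1)/2}\,\mathbb E[\sigma'(b+\sqrt v\xi)H_{k-1}(\xi)].$$

So for all $b$, all $v\ge c/2$ and $k+m\ge1$, Cauchy–Schwarz gives

$$|\partial_b^k\partial_v^m\Phi(b,v)|\le C^{k+m}\sqrt{(k+2m)!}\le(4C)^{k+m}\sqrt{k!}\;m!. \tag{6}$$

**Smoothing** For $0<h\le1$, let $\sigma_h$ be the convolution of $\sigma$ with a fixed smooth probability density rescaled to $[-h,h]$. Let $\Phi^h$ be the corresponding version of $\Phi$. Then

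$$\|\sigma_h^{(m)}\|_\infty\le Ch^{1-m}\quad(m=1,2,3),\qquad\|\sigma-\sigma_h\|_\infty\le Ch.$$

Differentiating the Gaussian density shows that $|\Phi_m-\Phi_m^h|\le Ch$ for $m\le2$ and $v\ge c/2$. At distance more than $h$ from $\mathcal K$, we have $|\sigma'-\sigma_h'|\le Ch$.

## C. Proof of Theorem 3.1

In both lemmas we condition on noise matrices satisfying (5).

**Lemma C.1.** *Let $|\phi_i|\le\kappa$, and let $w$ be uniform on the sphere or equal to $g$. After centering, the vectors $(\phi_i(\tilde z_i^\top w))_i$ and $(\phi_i(z_i^\top w))_i$ are $C\kappa$-sub-Gaussian.*

*Proof.* By (5), the normalized rows satisfy the hypothesis of Fact B.1 with $\Lambda\le C$. Write $\phi_i^\circ$ for the centered coordinates. Fact B.1 and Hoeffding's lemma give

$$\mathbb Ee^{\sum_it_i\phi_i^\circ}\le\prod_i\big(\mathbb Ee^{2\Lambda t_i\phi_i^\circ}\big)^{1/(2\Lambda)}\le e^{\Lambda\kappa^2\|t\|^2}.\qquad\square$$

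The next lemma lets us treat low-rank quantities as constants even when they depend on $W_0$.

**Lemma C.2** (Uniform Concentration). *Let $\Theta$ be a set, not depending on $W_0$, of tuples of boundedly many $n\times N$ matrices, each of bounded rank and with entries bounded by $n^3$. Let $f_{ij}(\vartheta,w)$ and $\kappa(\vartheta)\ge0$ be $n^C$-Lipschitz in $\vartheta\in\Theta$, uniformly in $w$. Assume one of the following.*

*(a) Every column map $w\mapsto(f_{ij}(\vartheta,w))_i$ is $\kappa(\vartheta)\sqrt d$-Lipschitz on $\mathbb R^d$.*

*(b) We have $|f_{ij}|\le\kappa(\vartheta)$, and every column has one of the two forms in Lemma C.1.*

*Then, with probability at least $1-e^{-n}$, all $\vartheta\in\Theta$ satisfy*

$$\big\|[f_{ij}(\vartheta,w_j)-\mathbb E_gf_{ij}(\vartheta,g)]_{ij}\big\|\le C\kappa(\vartheta)\sqrt{n\log n}+1.$$

*Proof.* Fix $\vartheta$, and first center by the spherical mean. The columns are independent and $C\kappa$-sub-Gaussian. This follows from concentration on the sphere in case (a), and from Lemma C.1 in case (b). Taking $1/4$-nets of the two unit spheres shows that the norm exceeds $C\kappa(\sqrt n+t)$ with probability at most $2e^{-t^2}$.

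Every matrix in a tuple is a product of two factors with $O(n)$ entries in total, each of size at most $Cn^4$. So for any constant $C'$, the set $\Theta$ has an $n^{-C'}$-net of size $e^{O(n\log n)}$. Take $t$ to be a large multiple of $\sqrt{n\log n}$ and apply a union bound. For $C'$ large, passing from the net to $\Theta$ costs at most $1$.

It remains to replace the spherical mean by the Gaussian mean. In case (a), couple $w=g/\|g\|$. Each column mean then changes by at most $\kappa\sqrt d\,\mathbb E|\|g\|-1|\le C\kappa$. In case (b), each entry changes by at most $C\kappa/d$, by Fact B.3. Either way, the change has operator norm at most $C\kappa\sqrt n$. $\square$

*Proof of Theorem 3.1.* Projecting away from $\mu_l$ shows that $\|x_l\|^2\ge\|z_l\|^2-O_\prec(1)\ge cd/2$. So $x_l^\top w_j$ has a bounded density given $x_l$.

Take $h=n^{-3}$. With probability $1-o(1)$, no entry of $XW_0$ lies within $h$ of $\mathcal K$. Then $E$ is entrywise within $Ch$ of $\sigma_h'(ZW_0+B)-\Phi_1^h(B,s)$. Lemma C.2(b), with parameter $B$, gives $\|E\|\prec\sqrt n$.

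Since $D\odot E=\sum_p\mathrm{diag}(r_p)\,E\,\mathrm{diag}(a_p)$, we get $\|D\odot E\|\prec1$. Multiplying by $Z^\top/n$ gives the last bound. $\square$

## D. Proof of Theorem 3.3

Choose $\ell=(\log n)^{C_0}$ with $C_0\ge1$, such that $\|D\|_\infty\le\ell/\sqrt n$ and $|\tilde z_i^\top z_l|\le\ell\sqrt n$ with probability $1-o(1)$. Put $\lambda=\ell^3\eta/\sqrt n$. In the smooth case set $h=1$ and $\sigma_h=\sigma$. Otherwise set $h=n^{-1/5}$. In both cases $\lambda=o(h)$.

**Parameters** Let

$$T=\tilde MW+\tfrac\eta n\tilde ZM^\top[D\odot\sigma'(XW_0)].$$

This matrix has rank at most $2r_0$ and entries bounded by $n^3$, and

$$P_{ij}=T_{ij}+\sum_lq_{ijl}\Phi_1(B_{lj},s_l). \tag{7}$$

We apply Lemma C.2 to the set of all tuples $\vartheta=(D,B,T,A)$ that satisfy its rank and size bounds, together with $\|D\|_\infty\le\ell/\sqrt n$. The weights $q$, the mean (7) and the variance in (2) are functions of $\vartheta$. Every function to which we apply the lemma is a composition of maps with polynomial Lipschitz constants in $\vartheta$.

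The unseen means enter only through $T$ and $A$. This is why the conclusions are simultaneous in $\tilde M$.

For every $\vartheta$,

$$\max_l|q_{ijl}|\le\frac{\lambda}{\ell\sqrt n},\qquad\sum_lq_{ijl}^2\le\frac{\lambda^2}{\ell^2},\qquad\|(q_{ijl})_{i,l}\|\le C\lambda. \tag{8}$$

Define

$$R_{ij}(w)=\sum_lq_{ijl}\big[\sigma'(z_l^\top w+B_{lj})-\Phi_1(B_{lj},s_l)\big].$$

Define $R^h_{ij}(w)$ and $V^h$ by using $\sigma_h$ in place of $\sigma$, keeping $\vartheta$ and $P$ unchanged. By Lemma C.1, $R_{ij}(g)$ and $R^h_{ij}(g)$ are centered and $C\lambda/\ell$-sub-Gaussian. Hence

$$|V_{ij}-\tilde s_i|+|V^h_{ij}-\tilde s_i|\le C\lambda. \tag{9}$$

At the true parameter, write $R=[R_{ij}(w_j)]$ and $R^h=[R^h_{ij}(w_j)]$. Then $R=\eta\tilde Z(G-\mathbb A)$, so

$$F=\sigma(U+P+R).$$

Each entry of $R$ or $R^h$ is the inner product of $\tilde z_i$ with an independent vector, whose norm is at most $C\lambda/\ell^2$ on the events above. Thus $\|R\|_\infty,\|R^h\|_\infty\le\lambda$ with probability $1-o(1)$.

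**Lemma D.1** (Changing the Anchor). *For all anchors,*

$$\|\mathrm{bulk}_A\|\le C\sqrt{n\log n},\qquad\|\mathrm{bulk}_P-\mathrm{bulk}_A\|\prec1+\sqrt n\,\|P-A\|_\infty.$$

*Proof.* For the first bound, apply Lemma C.2(a) to $\sigma(\tilde z_i^\top w+A_{ij})$ and to $\sigma(\tilde z_i^\top w+P_{ij})$, with $\kappa=C$. For the second, apply Lemma C.2(b) to their difference, with $\kappa=C\|P-A\|_\infty$. $\square$

**Lemma D.2** (The Gradient Noise Acts through the Variance). *We have*

$$\big\|\sigma_h(U+P+R^h)-\sigma_h(U+P)-\Phi^h(P,V^h)+\Phi^h(P,\tilde s)\big\|\prec1+\eta/h^2.$$

*Proof.* Let $\chi$ be the projection of $\mathbb R$ onto $[-\lambda,\lambda]$, and set

$$f_{ij}(\vartheta,w)=\sigma_h\big(\tilde z_i^\top w+P_{ij}+\chi(R^h_{ij}(w))\big)-\sigma_h(\tilde z_i^\top w+P_{ij}).$$

At the true parameter and $w=w_j$, the projection has no effect.

*Fluctuations.* For $|t|\le\lambda$, the function $\sigma_h(x+t)-\sigma_h(x)$ is $C\lambda/h$-Lipschitz in $x$ and $C$-Lipschitz in $t$. By (5) and (8), the map $w\mapsto(R^h_{ij}(w))_i$ is $C\lambda\sqrt n/h$-Lipschitz. So Lemma C.2(a) applies with $\kappa=C\lambda/h$. It shows that $[f_{ij}(\vartheta,w_j)]$ is within $O_\prec(1+\eta/h)$ of its Gaussian mean.

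*The mean.* By the sub-Gaussian bound on $R^h_{ij}(g)$, removing $\chi$ changes each entry of the mean by at most $C\lambda e^{-c\ell^2}$. Now let

$$Y(x)=\tilde z_i^\top x/\sqrt d+R^h_{ij}(x/\sqrt d),\qquad x\sim\mathcal N(0,I_d).$$

This variable is centered, with variance $V^h_{ij}\ge c/2$. By (8),

$$\|\nabla Y\|\le C+C\lambda/h\le C,\qquad\|\nabla^2Y\|\le\frac{\|Z\|^2}{d}\max_l|q_{ijl}|\,\|\sigma_h'''\|_\infty\le\frac{C\lambda}{h^2\sqrt n}.$$

Fact B.2, applied to $\sigma_h(P_{ij}+\cdot)$, gives

$$\mathbb E_gf_{ij}=\Phi^h(P_{ij},V^h_{ij})-\Phi^h(P_{ij},\tilde s_i)+O\big(\lambda h^{-2}n^{-1/2}\big).$$

The constant does not depend on the size of $P_{ij}$. The error matrix has Frobenius norm at most $C\lambda\sqrt n/h^2\prec\eta/h^2$. $\square$

**Lemma D.3** (Removing the Smoothing). *In the non-smooth case, deleting every index $h$ from the matrix in Lemma D.2 changes it by at most $C\lambda n\sqrt h$ in Frobenius norm.*

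*Proof.* Choose a $1/h$-Lipschitz function $\omega:\mathbb R\to[0,1]$ that equals $1$ within $2h$ of $\mathcal K$ and vanishes beyond distance $3h$. Then

$$|\sigma'-\sigma_h'|(x+t)\le C(h+\omega(x))\qquad\text{for }|t|\le h.$$

Every Gaussian average of $\omega$ with variance at least $c$ is at most $Ch$. Apply Lemma C.2(b) and sum the entries. Since $\omega^2\le\omega$, this gives

$$\|\omega(U+P)\|_F^2+\|\omega(XW_0)\|_F^2\le Cn^2h+O_\prec(n^{3/2})\le Cn^2h.$$

There are four changes to bound.

1. *Replacing $R^h$ by $R$.* The last bound in (8), applied column by column, gives $\|R-R^h\|_F\le C\lambda\|h+\omega(XW_0)\|_F\le C\lambda n\sqrt h$. The function $\sigma_h$ is $C$-Lipschitz.

2. *Replacing the outer $\sigma_h$ by $\sigma$.* Since $\|R\|_\infty\le\lambda\le h$, the increment from $U+P$ to $U+P+R$ changes entrywise by at most $C\lambda(h+\omega(U+P))$.

3. *Replacing $V^h$ by $V$.* The triangle inequality in $L^2$ and (8) give, for each $j$,
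$$\sum_i\Big(\sqrt{V_{ij}}-\sqrt{V_{ij}^h}\Big)^2\le\sum_i\mathbb E_g\big(R_{ij}(g)-R^h_{ij}(g)\big)^2\le C\lambda^2nh.$$
The function $\Phi^h$ is $C$-Lipschitz in $\sqrt v$.

4. *Replacing $\Phi^h$ by $\Phi$.* We have $|\partial_v(\Phi-\Phi^h)|\le Ch$. By (9), the increment from $\tilde s$ to $V$ changes entrywise by at most $C\lambda h$.

Each change has Frobenius norm at most $C\lambda n\sqrt h$. $\square$

*Proof of Theorem 3.3(i) and (ii).* In the smooth case, Lemma D.2 says that $\|\Delta_P\|\prec e_n$. In the non-smooth case, Lemmas D.2 and D.3 give

$$\|\Delta_P\|\prec1+\eta/h^2+\eta\sqrt{nh}\le2e_n.$$

By definition, $\Delta_A=\Delta_P+\mathrm{bulk}_P-\mathrm{bulk}_A$. Lemma D.1 now proves (3) and part (ii).

For the table, each column of $\mathbb A$ has norm $O_\prec(\rho/\sqrt n)$ and is independent of $\tilde Z$. Hence

$$\|P-\tilde MW\|_\infty=\eta\|\tilde Z\mathbb A\|_\infty\prec\eta\rho/\sqrt n. \tag{10}$$

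Also $\|X\nu_i\|\le C\tau\sqrt n$ for every choice of $\tilde M$. Cauchy–Schwarz in (1) then gives

$$\|\tilde MW-\tilde MW_0\|_\infty\le C\eta\tau\|D\|_\infty\prec\eta\tau/\sqrt n. \tag{11}$$

Substituting these bounds in (3) gives the table. $\square$

*Proof of Theorem 3.3(iii).* Choose bases for the column spaces of $D$, $B$, $T$, $\tilde MW_0$ and $\tilde MW$. Let $\pi_j$ list the coordinates of their $j$-th columns. The vector $\pi_j$ has bounded dimension, and all entries of these columns are linear in it. Call a matrix *polynomial* if its $(i,j)$ entry is within $n^{-4}$ of $p_i(\pi_j)$, for polynomials $p_i$ of polylogarithmic degree.

We first show that $P$ and $V$ are polynomial. Gaussian integration by parts in (2) gives

$$V_{ij}=\tilde s_i+\frac2d\sum_lq_{ijl}(\tilde z_i^\top z_l)\Phi_2(B_{lj},s_l)+\mathrm{Var}_gR_{ij}(g). \tag{12}$$

Expand the last variance as a double sum. The only non-polynomial factors in (7) and (12) are then $\Phi_1(B_{lj},s_l)$, $\Phi_2(B_{lj},s_l)$ and

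$$\mathbb E_g\big[\sigma'(z_l^\top g+B_{lj})\,\sigma'(z_{l'}^\top g+B_{l'j})\big].$$

As a function of the entries of $B$, each factor is a Gaussian convolution of a bounded function, or a first derivative of one. The convolution is two-dimensional for the last factor when $l\ne l'$, and one-dimensional otherwise. By (5), its covariance is at least $cI/2$. So directional derivatives of order $k$ are at most $C^{k+1}\sqrt{k!}$.

Since $\|B\|_\infty\prec1$, Taylor polynomials of polylogarithmic degree approximate these factors within any fixed negative power of $n$. Each entry has $O(n^2)$ terms with polynomially bounded weights. So $P$ and $V$ are polynomial.

Next, fix a small constant $\delta>0$. By the hypotheses and (9)–(11), the rows split into boundedly many groups, each with a representative $i_0$, such that within a group

$$x_{ij}:=P_{ij}-P_{i_0j}=O_\prec(1),\qquad y_{ij}:=V_{ij}-\tilde s_{i_0}\in[-\delta,\delta].$$

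Replace $x_{ij}$ and $y_{ij}$ by their polynomial approximations. This changes $\Phi(P_{ij},V_{ij})$ by $O(n^{-4})$.

Now expand $\Phi$ around $(P_{i_0j},\tilde s_{i_0})$. By (6), for small $\delta$ the series converges to $\Phi$, and its term of order $(k,m)\ne(0,0)$ is at most $2^{-m}(C|x_{ij}|)^k/\sqrt{k!}$. Truncating both indices at a polylogarithmic level therefore costs at most $n^{-4}$.

On a group, each remaining term is a polynomial in $\pi_j$ of polylogarithmic degree, with coefficients depending only on $i$, times a factor depending only on $j$. Its rank is at most the number of monomials, which is polylogarithmic. Summing over terms and groups approximates $\Phi(P,V)$ within $O(n^{-3})$ in operator norm, with polylogarithmic rank.

The same argument applies to $\Phi(A,\tilde s)$ for the three anchors. $\square$

## E. Proof of Theorem 3.5

Write $A_0=\tilde MW_0$. In a symmetric model, drop the index $p$ and put $b=W_0^\top\mu$. Note that $e_n\le2n^{2/5}$.

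**A common expansion for (a), (b) and (d)** Here $\gamma<1/4$. Put $u=\rho/\sqrt n$ and $t=\rho^2/\sqrt n$. Then

$$\|X\|+\|\tilde X\|\le C\rho\sqrt n,\qquad\|A_0\|_\infty+\|B\|_\infty\prec u,\qquad\|S\|_\infty\prec t.$$

Let $D^0=\sum_py_pa_p^\top$. Its columns sum to zero, $\|D-D^0\|_\infty\prec1/n$, and $S=\frac{c_1}n\tilde XX^\top D^0$.

*The mean.* We have the identity

$$P-A_0=\tfrac1n\tilde XX^\top[D\odot\Phi_1(B,s)]+\tfrac1n\tilde XM^\top(D\odot E)+\tilde M(G-\mathbb A).$$

By Theorem 3.1 and $\|M\|_F=\|\tilde M\|_F\le\rho\sqrt n$, the last two terms have Frobenius norm $O_\prec(\rho^2)$. Since $u^2=O(n^{-1/2})$, we have entrywise

$$D\odot\Phi_1(B,s)=c_1D^0+2c_2D^0\odot B+O_\prec(1/n).$$

Therefore

$$\|P-A_0-S-\Gamma\|_F\prec\rho^2,\qquad\Gamma=\tfrac{2c_2}n\tilde XX^\top(D^0\odot B).$$

We have $\|D^0\odot B\|_F\prec\rho$, so $\|\Gamma\|_F\prec|c_2|\rho^3$. In a symmetric model, $D^0\odot B=\mathbf1(a\odot b)^\top$ and $X^\top\mathbf1=Z^\top\mathbf1$. This improves the bound to $\|\Gamma\|_F\prec\rho^2$.

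*The variance.* In (12), the last term is $O_\prec(1/n)$, and $D_{lj}\Phi_2(B_{lj},s_l)=2c_2D^0_{lj}+O_\prec(\rho/n)$. Given $\tilde z_i$, the variables $(\tilde z_i^\top z_l)^2/d$ are independent with bounded sub-exponential norms. With $\Sigma_l=\mathrm{Cov}(z_l)$, Bernstein's inequality gives

$$V_{ij}-\tilde s_i=\frac{4c_2}{nd}\sum_lD^0_{lj}\,\tilde z_i^\top\Sigma_l\tilde z_i+O_\prec(\rho/n). \tag{13}$$

*Combining the two.* Define

$$J=\varphi(A_0+S)-\varphi(A_0)-\varphi(S),\qquad J'=\Phi(A_0+S,V)-\Phi(A_0+S,\tilde s).$$

Replacing $\tilde s$ by $1$ in $\Phi(A_0+S,\tilde s)-\Phi(A_0,\tilde s)$ costs $O_\prec(t/\sqrt n)$ per entry. The tail $\varphi(S)-\mathrm{spike}_L$ is smaller than every power of $1/n$, because $t$ is polynomially small. The first row of the table in Theorem 3.3 now gives

$$\|F-F_0-\mathrm{spike}_L-J-J'\|\prec n^{2/5}+\rho^2+\|\Gamma\|_F. \tag{14}$$

With a shared covariance, the sum in (13) vanishes, so $\|J'\|_F\prec\rho$.

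Finally, $J_{ij}=\int_0^{(A_0)_{ij}}\!\int_0^{S_{ij}}\varphi''(x+x')\,dx'\,dx$, and $\varphi''(x)=k(k-1)c_kx^{k-2}+O(|x|^{k-1})$ near zero. Hence, entrywise,

$$J=kc_k\,A_0\odot S^{\circ(k-1)}+O_\prec\big(ut^{k-1}(\rho^{-1}+t)\big). \tag{15}$$

**Proof of (a)** By (15), $\|J\|_F\prec nut^{k-1}=\rho^{2k-1}n^{1-k/2}$. The same bound holds for $\Gamma$, which vanishes unless $k=2$. When $\gamma<\gamma_k$, this is polynomially smaller than $\sqrt n$. Now apply (14). $\square$

**Proof of (b)** Here $A_0=yb^\top$. Since $\|\beta-\mu\|\le C$, we also have $S_{ij}=c_1\rho^2y_ia_j+O_\prec(u)$. Both $\rho^{-1}$ and $t$ are polynomially small. So (15) shows that, up to $o(nut^{k-1})$ in Frobenius norm,

$$J=kc_k(c_1\rho^2)^{k-1}\;y^{\circ k}\big(b\odot a^{\circ(k-1)}\big)^\top.$$

By the law of large numbers, $\|b\odot a^{\circ(k-1)}\|\asymp\rho\,n^{-(k-1)/2}$. This rank-one matrix therefore has norm of order $\rho^{2k-1}n^{1-k/2}\ge c\sqrt n$. The other terms in (14) are $o(\sqrt n)$. $\square$

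**Proof of (d)** Let $\Omega$ be diagonal with entries $\pm1$ and $|\mathrm{tr}\,\Omega|\le1$. Give the class with label $\pm1$ the covariance $I\pm\Omega/2$. Condition 3.4 holds, and

$$\tilde z_i^\top\Omega\tilde z_i/d=y_i/2+O_\prec(n^{-1/2}).$$

By (13), $V_{ij}-\tilde s_i=c_2y_ia_j+O_\prec(1/n)$. Since $\partial_v\Phi(0,1)=c_2$, we get $J'=c_2^2\,ya^\top+O_\prec(1/n)$ entrywise. Also $\|J\|_F\prec1$ and $\|ya^\top\|=(1+o(1))\sqrt n$. Now apply (14). $\square$

For (c) we need a description of $P$ at every separation.

**Lemma E.1.** *In a symmetric model under Condition 3.4, and for any unseen means,*

$$P_{ij}=\nu_i^\top w_j+(\tilde x_i^\top\mu)\,a_j\theta_j+O_\prec\big((1+\|\nu_i\|)/\sqrt n\big).$$

*Here $\|\theta\|_\infty\le C$ and $\|\theta-\frac12[\varphi'(b)+\varphi'(-b)]\|\prec1$.*

*Proof.* The matrices $G$ and $\mathbb A$ share the term

$$\tfrac1nM^\top[D\odot\sigma'(XW_0)]=\mu(a\odot\theta)^\top,\qquad\theta_j=\tfrac1n\sum_ly_lr_l\,\sigma'(x_l^\top w_j).$$

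Their remaining terms have columns of norm $O_\prec(n^{-1/2})$, independent of $\tilde Z$. This proves the expansion. The claims on $\theta$ follow from $y_lr_l=1+O_\prec(n^{-1/2})$, $|s_l-1|\prec n^{-1/2}$ and $\|E^\top\mathbf1\|/n\prec1$. $\square$

**Proof of (c)** Let $\mathcal E=\mathrm{bulk}_P-\mathrm{bulk}_{A_0}$. By Theorem 3.3, $\|\mathcal E\|\prec\sqrt n$. Moreover, $F-F_0-\mathcal E=\mathrm{spike}_{A_0}+\Delta_P$ is within $o(\sqrt n)$ of a matrix of polylogarithmic rank. We show that $\|\mathcal E\|_F^2\ge cn^2$.

Choose $\delta>0$ such that $\varphi'\ge c_1/2$ on $[-\delta,\delta]$. Since $\rho\le C\sqrt d$, a positive fraction of the neurons have $|b_j|\le\delta$ and $|a_j|\ge N^{-1/2}$. By Lemma E.1, all but $O_\prec(1)$ of these have $\theta_j\ge c_1/4$. Also $|\tilde x_i^\top\mu|\ge\rho^2/2$ for all $i$. So there is a constant $\delta'>0$ such that at least $cn^2$ entries satisfy

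$$|(A_0)_{ij}|\le\delta,\qquad|P_{ij}-(A_0)_{ij}|\ge c\rho^2/\sqrt n\ge\delta'.$$

Define

$$\Psi(x,x',v)=\mathbb E\min\Big\{1,\big[\sigma(x+\sqrt v\xi)-\Phi(x,v)-\sigma(x'+\sqrt v\xi)+\Phi(x',v)\big]^2\Big\}.$$

We claim that $\Psi$ is bounded below by a positive constant on $|x'|\le\delta$, $|x-x'|\ge\delta'$, $v\in[c,C]$. As $x\to\pm\infty$, the difference $\sigma(x+\sqrt v\xi)-\Phi(x,v)$ tends to $\sigma'(\pm\infty)\sqrt v\xi$. So $\Psi$ extends continuously to the compact set obtained by allowing $x=\pm\infty$.

A zero at infinite $x$ would make $\sigma$ affine. A zero at finite $x$ would make $\sigma'$ periodic with period $x-x'$. Since $\sigma'$ has a limit at infinity, it would then be constant. Both are excluded, which proves the claim.

Apply Lemma C.2(b) to the entries $\min\{1,\mathcal E_{ij}^2\}$ and sum them. This gives

$$\|\mathcal E\|_F^2\ge\sum_{i,j}\Psi\big(P_{ij},(A_0)_{ij},\tilde s_i\big)-O_\prec(n^{3/2})\ge cn^2.$$

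The square of the $(m+1)$-th singular value of $\mathcal E$ is at least $(\|\mathcal E\|_F^2-m\|\mathcal E\|^2)/n$. For $C$ large and $m\le2n/(\log n)^C$, this is at least $cn/2$. The Eckart–Young theorem finishes the proof. $\square$

## F. Proofs of the Feature Analysis

We have $\|b\|\le C\rho$, so Lemma E.1 gives $\|\theta-c_1\mathbf1\|\prec\rho$. Put $\zeta=\sqrt N\,a\odot\theta$. Then

$$\|\zeta\|_\infty\prec1,\qquad\|\zeta-c_1\sqrt Na\|\prec\rho.$$

Here $\rho$ is polynomially smaller than $\sqrt N$, and $\sqrt Na$ is a standard Gaussian vector. By (9), $V_{ij}=1+O_\prec(n^{-1/2})$.

*Proof of Proposition 4.2.* Averaging over a class multiplies a matrix by a vector of norm $\sqrt{2/n}$. So in (4), the terms $\mathrm{bulk}_P$ and $\Delta_P$ contribute $O_\prec(1)$ to $\bar F_m$.

On class $m$, Lemma E.1 gives $P_{ij}=(\mu^\top\nu^{(m)}/\sqrt N)\,\zeta_j+o(1)$ uniformly. Since $\Phi$ is Lipschitz,

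$$\|\bar F_m-\varphi(c_1t_m\sqrt Na)\|=o(\sqrt N).$$

The law of large numbers gives both limits.

If $\sigma$ is nondecreasing, then $\varphi$ is strictly increasing and $\varphi(0)=0$. So for $\xi\ne0$, the number $\varphi(c_1t\xi)$ has the sign of $t\xi$. For a fixed sign of $t$, its absolute value is strictly increasing in $|t|$. Taking expectations, and using the symmetry of $\xi$ for Cohesion, proves the monotonicity claims. $\square$

*Proof of Proposition 4.3.* Put $\varepsilon=\rho/\sqrt N$ and $v=\tilde X\mu/\rho$, a standard Gaussian vector. Lemma E.1 gives $P=\varepsilon\,v\zeta^\top+O_\prec(n^{-1/2})$ entrywise. We have $\varepsilon^k=O(n^{-1/2})$ whenever $k\ge1/(1-2\gamma)$. So (4) and Taylor's theorem give

$$\Big\|F-\sum_{i=1}^mc_{k_i}\varepsilon^{k_i}\,v^{\circ k_i}(\zeta^{\circ k_i})^\top\Big\|\prec\sqrt n.$$

The Gram matrices of $(v^{\circ k_i}/\sqrt n)_i$ and $(\zeta^{\circ k_i}/\sqrt N)_i$ converge to Gram matrices of distinct monomials in a nondegenerate Gaussian variable. These limits are positive definite. The nonzero singular values of the sum therefore have orders $n\varepsilon^{k_i}$, each polynomially larger than $\sqrt n$. Weyl's inequality completes the proof. $\square$
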